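# The Generic Core of a Modal Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistency result about knowledge is robust when it holds over every closed generic background theory, in the sense of Alexander and Pedersen. But S4, S5 and KD45 are not closed generic. How much of such a theory is? We answer this question for every normal theory $L$ of propositional modal logic with one operator. The largest closed generic part of $L$, its *core*, is axiomatized by Löb's axiom for the theorems of $L$, together with the disjunctions of a theorem of $L$ and an instance of positive introspection. In particular, the provability logic GL is the largest closed generic theory. Finitely axiomatizable logics have finitely axiomatizable cores, and a normal theory containing the factivity schema is recovered from its core by adding that schema. The core of KT is EXPTIME-complete, and no algorithm decides whether a finitely axiomatized extension of K4 is closed generic.

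## 1 Introduction

A proposed resolution of an epistemic paradox is open to the objection that it works only because some background principle has been left out. Alexander and Pedersen [1] meet this objection by quantifying over backgrounds. Roughly, they call a theory *closed generic* if it is true of every agent whose knowledge is generated by a closed extension of it, whatever the contingent facts. They show that the Knower sentence is consistent with any such background, provided that factivity is assumed true without being assumed known.

The reach of this result depends on which theories are closed generic. According to [1], K4 is one, while S4, S5 and KD45 are not. Unions of closed generic theories are closed generic, however, so each of these logics has a largest closed generic part. What is it? An answer tells an adherent of S5, say, exactly how much of S5 the method lets them retain.

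We call this part the *core* and axiomatize it uniformly for all normal theories, with no assumption of Kripke completeness or closure under substitution. The axioms are relativized forms of Löb's axiom and positive introspection. As a consequence, the closed generic normal theories that include K4 are exactly those axiomatized over K4 by instances of Löb's axiom. We also find that S5 and KD45 have the same core, and that taking cores embeds the lattice of normal extensions of S4 into the logics between K4 and GL.

Generic theories originate in Alexander's work on quantified epistemic logic [2, 3], which, like [1], assembles them from a stock of examples. The models used to define them are metavaluations of the kind introduced by Meyer [12]. Their Kripke counterpart, the addition of an irreflexive root, is central to the work of Ghilardi [9] and Jeřábek [10, 11] on unification and admissible rules in transitive logics. Our bounds by K and GL are the easy part of this paper, and are close in spirit to the maximality results for admissible rules in [10]. The closest precedent for our undecidability theorem is the undecidability of the disjunction property [6]. We know of no earlier description of the core of an arbitrary normal theory.

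Section 2 fixes definitions, and Section 3 gives examples and determines the largest generic theory. Section 4 proves the main theorem. Section 5 treats finite axiomatizations and factive theories. Section 6 gives a Kripke semantics and a decision method for cores. Section 7 contains two negative results, and Section 8 returns to the Knower Paradox. The longer proofs for Sections 5 and 6 are in Appendix A.

## 2 Preliminaries

Formulas are built from a countably infinite set of atoms by the Boolean connectives and the knowledge operator $\Box$ (written $\mathrm K$ in [1]). The symbols $\top,\bot,\Diamond$ are the usual abbreviations. The first two definitions come from [1].

**Definition 1.** A *model* assigns truth values to the atoms and to the formulas $\Box\varphi$, and evaluates other formulas by truth tables. A *theory* is a set of formulas. A theory $U$ *entails* $\varphi$, written $U\models\varphi$, if every model of $U$ satisfies $\varphi$. It is *closed* if $\varphi\in U$ implies $\Box\varphi\in U$. We name four schemas:

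- $\mathbf V$: $\Box\varphi$, for $\varphi$ true in all models;
- $\mathbf K$: $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$;
- $\mathbf T$ (factivity): $\Box\varphi\to\varphi$;
- $\mathbf{KK}$ (positive introspection): $\Box\varphi\to\Box\Box\varphi$.

**Definition 2.** For a theory $U$ and a set $S$ of atoms, $\mathscr M_{U,S}$ is the model whose true atoms are those in $S$, and in which $\Box\varphi$ is true exactly when $U\models\varphi$. A theory $H$ is *generic* if $\mathscr M_{U,S}\models H$ for all $S$ and all $U\supseteq H$. It is *closed generic* if this holds for all $S$ and all closed $U\supseteq H$.

**Definition 3.** A theory is *normal* if it is closed, includes $\mathbf V\cup\mathbf K$, and contains every formula it entails. A *logic* is a normal theory closed under substitution. We write $N+\Gamma$ for the least normal theory including $N\cup\Gamma$, and $N\oplus\Gamma$ for the least logic including it.

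The least normal theory is the logic $\mathsf K$. The set of all formulas counts as a logic. We abbreviate
$$\lambda(\alpha)=\Box(\Box\alpha\to\alpha)\to\Box\alpha,\qquad \kappa(\varphi)=\Box\varphi\to\Box\Box\varphi .$$
Thus $\lambda(\alpha)$ is an instance of Löb's axiom, and $\mathsf{GL}=\mathsf K\oplus\kappa(p)\oplus\lambda(p)$. For finite $\Gamma$, let $\Box^{\le n}\Gamma$ be the conjunction of all $\Box^i\gamma$ with $\gamma\in\Gamma$ and $0\le i\le n$.

We use the following standard facts [7].

- Normal theories allow replacement of provably equivalent formulas.
- For normal $N$ and finite $\Gamma$, we have $\varphi\in N+\Gamma$ if and only if $\Box^{\le n}\Gamma\to\varphi\in N$ for all sufficiently large $n$.
- The set $\mathrm{Th}(W)$ of formulas true throughout a Kripke model $W$ is normal, and every normal theory has this form. We allow $W$ to be empty.

By simulated necessitation [1, §2], the consequences of a closed theory including $\mathbf V\cup\mathbf K$ form a normal theory. So to show that a normal theory is closed generic, it suffices to consider normal $U$ in Definition 2.

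**Lemma 4.**

1. If $U$ is normal, then $\mathscr M_{U,S}\models\mathbf V\cup\mathbf K\cup\mathbf{KK}$, and $\{\varphi\in U:\mathscr M_{U,S}\models\varphi\}$ is normal.
2. If $\mathscr M_{U,S}\models A$ for all $S$ and all normal $U\supseteq A$, then $\mathsf K+A$ is closed generic.
3. If $\mathscr M\models\mathbf V\cup\mathbf K\cup\mathbf{KK}$, then $\{\varphi:\mathscr M\models\Box\varphi\}$ is closed and contains every formula it entails.

*Proof.* (1) The three schemas hold because $U$ contains the valid formulas, is closed under modus ponens, and is closed. The given set therefore includes $\mathbf V\cup\mathbf K$, and it clearly contains what it entails. If $\varphi$ belongs to it, then $\Box\varphi$ is both in $U$ and true in $\mathscr M_{U,S}$.

(2) For normal $U\supseteq\mathsf K+A$, the normal theory in (1) includes $A$, so it includes $\mathsf K+A$.

(3) Closure under entailment follows from compactness, $\mathbf V$ and $\mathbf K$. Closedness follows from $\mathbf{KK}$. ∎

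**Definition 5.** The *core* $L^\circ$ of a normal theory $L$ is the union of all closed generic theories included in $L$.

The core is closed generic, being a union of closed generic theories. By Lemma 4(2), $\mathsf K+L^\circ$ is a closed generic subset of $L$ as well. Hence $L^\circ$ is normal. The map $L\mapsto L^\circ$ is monotone, and its fixed points are the closed generic normal theories.

Given a Kripke model $W$ and a set $S$ of atoms, the *root extension* $W^S$ adds one world, at which exactly the atoms in $S$ are true. This world sees every world of $W$, and no world sees it.

**Lemma 6.** The root of $W^S$ satisfies exactly the formulas true in $\mathscr M_{\mathrm{Th}(W),S}$. A closed generic theory true throughout $W$ is true throughout $W^S$.

*Proof.* Truth at the worlds of $W$ is unchanged, so $\Box\varphi$ holds at the root exactly when $\varphi\in\mathrm{Th}(W)$. The second claim follows because $\mathrm{Th}(W)$ is closed. ∎

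## 3 Löb's Axiom as Background Knowledge

Genericity without the qualifier "closed" leaves nothing beyond the minimal logic.

**Proposition 7.** $\mathsf K$ is the largest generic theory.

*Proof.* For $U\supseteq\mathsf K$, the set $\{\varphi\in\mathsf K:\mathscr M_{U,S}\models\varphi\}$ is normal, as in Lemma 4(1). It therefore equals $\mathsf K$, and $\mathsf K$ is generic.

Let $H$ be generic. We show by induction on height that $H$ holds at the root of every finite irreflexive, intransitive tree model. Let $U$ consist of the formulas true at all children of the root, and let $S$ be the set of atoms true at the root. By induction $H\subseteq U$. The root satisfies exactly the formulas true in $\mathscr M_{U,S}$, so it satisfies $H$. Since $\mathsf K$ is complete for these trees, $H\subseteq\mathsf K$. ∎

Closed generic theories are more plentiful. The reason is Löb's familiar argument:

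> (∗) If a normal theory contains $\lambda(\alpha)$ and $\Box\alpha\to\alpha$, then it contains $\alpha$.

Indeed, such a theory contains $\Box(\Box\alpha\to\alpha)$, then $\Box\alpha$, and then $\alpha$.

**Proposition 8.** If every member of $A$ has the form $\lambda(\alpha)$ or $\alpha\vee\kappa(\varphi)$, then $\mathsf K+A$ is closed generic.

*Proof.* Let $U\supseteq A$ be normal. By Lemma 4(2), it suffices to show that $\mathscr M_{U,S}$ satisfies each member of $A$.

*Case 1: the member is $\alpha\vee\kappa(\varphi)$.* Apply Lemma 4(1).

*Case 2: the member is $\lambda(\alpha)$.* If $\mathscr M_{U,S}\models\Box(\Box\alpha\to\alpha)$, then $\Box\alpha\to\alpha\in U$. By (∗), $\alpha\in U$, so $\mathscr M_{U,S}\models\Box\alpha$. ∎

Thus $\mathsf{GL}$ is closed generic, and one might guess that the core of $L$ is $L\cap\mathsf{GL}$. This is false. Since $\mathscr M_{L^\circ,\emptyset}\models L^\circ$, every core has the disjunction property:

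> (∗∗) If $\Box\varphi\vee\Box\psi\in L^\circ$, then $\varphi\in L^\circ$ or $\psi\in L^\circ$.

Now $\Box\lambda(\bot)\vee\Box\Diamond\top$ belongs to $\mathsf{S4}\cap\mathsf{GL}$, although $\lambda(\bot)\notin\mathsf{S4}$ and $\Diamond\top\notin\mathsf{GL}$.

## 4 The Core of a Normal Theory

Closed genericity says that a theory as a whole supports itself: once all of it is known, all of it is true. Löb's argument applies only to a single formula. The next lemma bridges the gap by deriving each theorem from a single theorem that supports itself.

**Lemma 9.** Let $H$ be normal and closed generic, and let $\chi\in H$. There is $\beta\in H$ such that $\beta$ entails $\chi$ and
$$\mathbf V\cup\mathbf K\cup\mathbf{KK}\models\Box\beta\to\beta .$$

*Proof.* Let $\Sigma$ be the set of subformulas of $\chi$. Let $P$ be the finite set of pairs $(\Gamma,\varphi)$ with $\Gamma\subseteq\Sigma$, $\varphi\in\Sigma$ and $\varphi\in H+\Gamma$. Choose $n\ge1$ so large that $\Box^{\le n}\Gamma\to\varphi\in H$ for every such pair, and put
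$$\beta=\bigwedge_{(\Gamma,\varphi)\in P}\bigl(\Box^{\le n}\Gamma\to\varphi\bigr).$$
Then $\beta\in H$. Since $(\emptyset,\chi)\in P$, the formula $\beta$ entails $\chi$.

Let $\mathscr M$ be a model of $\mathbf V\cup\mathbf K\cup\mathbf{KK}$ and of $\Box\beta$. Let $S$ be its set of true atoms, and put
$$D=\{\psi:\mathscr M\models\Box\psi\},\qquad \Delta=D\cap\Sigma,\qquad U=H+\Delta .$$
We claim that $U\cap\Sigma=\Delta$. Clearly $\Delta\subseteq U\cap\Sigma$. If $\varphi\in U\cap\Sigma$, then $(\Delta,\varphi)\in P$. By Lemma 4(3), $D$ contains $\Box^{\le n}\Delta$. It also contains $\beta$, and so it contains $\varphi$. This proves the claim.

It follows that $\mathscr M$ and $\mathscr M_{U,S}$ agree on all atoms and on $\Box\psi$ for every $\psi\in\Sigma$. They therefore agree on every member of $\Sigma$. Both satisfy $\mathbf{KK}$, so in each of them $\Box^{\le n}\Gamma$ has the same truth value as $\Box^{\le1}\Gamma$. Hence they agree on $\beta$.

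Finally, $\mathscr M_{U,S}\models\beta$, because $\beta\in H\subseteq U$, the theory $U$ is closed, and $H$ is closed generic. Thus $\mathscr M\models\beta$. ∎

**Theorem 10 (Core Theorem).** For every normal theory $L$,
$$L^\circ=\mathsf K+\{\lambda(\alpha):\alpha\in L\}+\{\alpha\vee\kappa(\varphi):\alpha\in L,\ \varphi\text{ any formula}\}.$$
Moreover, $L^\circ$ is included in every normal theory $N$ such that:

- (i) $\alpha\vee\kappa(\varphi)\in N$ for all $\alpha\in L$ and all $\varphi$;
- (ii) if $\alpha\in L$ and $\Box\alpha\to\alpha\in N$, then $\alpha\in N$.

*Proof.* Suppose $N$ is normal and satisfies (i) and (ii). Let $\chi\in L^\circ$, and take $\beta$ from Lemma 9 with $H=L^\circ$. Note that $\beta\in L$. We show that every model $\mathscr M$ of $N$ satisfies $\Box\beta\to\beta$.

*Case 1: $\mathscr M\models\beta$.* There is nothing to prove.

*Case 2: $\mathscr M\not\models\beta$.* By (i), $\mathscr M\models\mathbf{KK}$. It also satisfies $\mathbf V\cup\mathbf K$, so Lemma 9 applies.

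Hence $\Box\beta\to\beta\in N$. By (ii), $\beta\in N$, and so $\chi\in N$. This proves the second assertion.

The right side of the displayed equation satisfies (i), and it satisfies (ii) by (∗). It therefore includes $L^\circ$. Conversely, it is closed generic by Proposition 8. It is included in $L$, because $\alpha\in L$ implies $\Box\alpha\in L$ and hence $\lambda(\alpha)\in L$. So it is included in $L^\circ$. ∎

In particular, the core of a logic is a logic.

**Corollary 11.** A normal theory is closed generic if and only if it equals $\mathsf K+A$ for a set $A$ of formulas of the forms $\lambda(\alpha)$ and $\alpha\vee\kappa(\varphi)$. A normal theory including $\mathsf{K4}$ is closed generic if and only if it equals $\mathsf{K4}+A$ for a set $A$ of instances of Löb's axiom.

*Proof.* Combine Proposition 8 and Theorem 10, noting that $\kappa(\varphi)$ is equivalent to $\bot\vee\kappa(\varphi)$. ∎

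**Corollary 12.** $\mathsf{GL}$ is the largest closed generic theory, among all theories, normal or not.

*Proof.* Apply Theorem 10 to the set of all formulas. ∎

This gives a common explanation of several negative results in [1, §6]. No superset of $\mathbf T$ or of negative introspection is closed generic, because neither schema is included in $\mathsf{GL}$. No superset of $\mathbf{KK}$ is generic, because $\mathbf{KK}\not\subseteq\mathsf K$.

## 5 Finite Axiomatizations and Factive Theories

Theorem 10 uses all theorems of $L$. In fact its axioms suffice. Write $\alpha^+$ for $\alpha\wedge\Box\alpha$.

**Theorem 13.** For every set $A$ of formulas,
$$(\mathsf K+A)^\circ=\mathsf K+\{\lambda(\alpha^+\vee\varphi),\ \alpha^+\vee\kappa(\varphi):\alpha\in A,\ \varphi\text{ any formula}\}.$$

The proof is in Appendix A.

**Corollary 14.**

1. If the atom $q$ does not occur in $\alpha$, then
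$$(\mathsf K\oplus\alpha)^\circ=\mathsf K\oplus\lambda(\alpha^+\vee q)\oplus(\alpha^+\vee\kappa(q)).$$
2. The core of a join of normal theories is the join of their cores. In particular, $(L_1+L_2)^\circ=L_1^\circ+L_2^\circ$.

*Proof.* For (1), let $A$ be the set of substitution instances of $\alpha$. For (2), let $A$ be the union of the given theories, and apply Theorem 13 both to $A$ and to each theory. ∎

Passing to the core loses no information about a factive theory. Recall that $\mathsf{KT}=\mathsf K+\mathbf T$.

**Theorem 15.** If $L\supseteq\mathsf{KT}$ is normal, then
$$\alpha\in L\iff\lambda(\alpha)\in L^\circ,\qquad\text{and}\qquad L=L^\circ+\mathbf T .$$
The map $L\mapsto L^\circ$ is an order isomorphism from the normal theories including $\mathsf{KT}$ onto the closed generic normal theories including $\mathsf{KT}^\circ$. It restricts to an isomorphism between the logics on the two sides.

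*Proof.* If $\alpha\in L$, then $\lambda(\alpha)\in L^\circ$ by Theorem 10. If $\lambda(\alpha)\in L^\circ$, then $\alpha\in L^\circ+\mathbf T$ by (∗). Since $L^\circ+\mathbf T\subseteq L$, both displayed claims follow.

If $N\supseteq\mathsf{KT}^\circ$ is normal and closed generic, Corollary 14(2) gives
$$(N+\mathbf T)^\circ=N^\circ+\mathsf{KT}^\circ=N.$$
So $L\mapsto L^\circ$ and $N\mapsto N+\mathbf T$ are mutually inverse. Both are monotone, and both send logics to logics. ∎

Since $\mathsf{K4}$ is closed generic, it is included in $\mathsf{S4}^\circ$. The continuum many logics extending $\mathsf{S4}$ [7] thus yield continuum many closed generic logics between $\mathsf{K4}$ and $\mathsf{GL}$.

## 6 Models of the Core

**Definition 16.** A class $\mathcal C$ of Kripke models *determines* a normal theory $L$ if, for all finite $\Gamma$ and all $\varphi$,
$$\varphi\in L+\Gamma\iff\text{every }W\in\mathcal C\text{ with }\Gamma\subseteq\mathrm{Th}(W)\text{ has }\varphi\in\mathrm{Th}(W).$$
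A *tower over* $\mathcal C$ is a model built from members of $\mathcal C$ and the empty model by finitely many binary disjoint unions and root extensions. The added roots are its *new* worlds, and the others are *old*.

Every normal theory $L$ is determined by the class of all $W$ with $L\subseteq\mathrm{Th}(W)$. If $L\supseteq\mathsf{K4}$ is a logic with the finite model property, it is also determined by the models on its finite frames. To see this, refute $\Box^{\le1}\Gamma\to\varphi$ on such a frame and pass to a generated submodel.

**Theorem 17.** If $\mathcal C$ determines the normal theory $L$, then the towers over $\mathcal C$ determine $L^\circ$.

The proof is in Appendix A. We can now describe the cores of the three logics with which we began.

**Corollary 18.**

1. $\mathsf{S4}^\circ$ is the logic of the finite transitive frames in which every successor of a reflexive world is reflexive.
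2. $\mathsf{S5}^\circ$ is the logic of the finite transitive frames in which every successor of a reflexive world sees that world.
3. $\mathsf{K45}^\circ=\mathsf{KD45}^\circ=\mathsf{S5}^\circ$.

*Proof.* Towers over finite preorders, or over finite equivalence relations, have frames as in (1), or (2), respectively. Theorem 17 therefore gives completeness.

For soundness, use induction on the size of the submodel generated by a world. A reflexive world generates a model on an $\mathsf{S4}$ frame, or an $\mathsf{S5}$ frame, respectively. An irreflexive world generates a root extension of the submodel on its successors, and Lemma 6 applies.

For (3), recall that $\mathsf{K45}$ is complete for finite frames consisting of a single cluster, a single irreflexive world, or a cluster preceded by an irreflexive root. All of these occur in (2), so $\mathsf{S5}^\circ\subseteq\mathsf{K45}$. Hence $\mathsf{S5}^\circ\subseteq\mathsf{K45}^\circ\subseteq\mathsf{KD45}^\circ\subseteq\mathsf{S5}^\circ$. ∎

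The *consequence problem* for $L$ asks, given finite $\Gamma$ and $\varphi$, whether $\varphi\in L+\Gamma$. For $L\supseteq\mathsf{K4}$ it reduces to asking whether $\Box^{\le1}\Gamma\to\varphi\in L$.

**Theorem 19.** For every normal theory $L$, the consequence problem for $L^\circ$ is solvable in polynomial space with polynomial-length queries to the consequence problem for $L$.

**Corollary 20.** Let $L$ be a logic extending $\mathsf{S4}$. Each of finite axiomatizability, decidability and the finite model property holds of $L$ if and only if it holds of $L^\circ$.

Both results are proved in Appendix A.

## 7 Negative Results about Cores

Membership in each of $\mathsf{S4}$, $\mathsf{S5}$, $\mathsf{KT}$ and $\mathsf{GL}$ is decidable in PSPACE [7, Ch. 18]. By Theorem 19, the same is true of $\mathsf{S4}^\circ$ and $\mathsf{S5}^\circ$. The core of $\mathsf{KT}$ behaves differently.

**Theorem 21.** Membership in $\mathsf{KT}^\circ$ is EXPTIME-complete.

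*Proof.* Chen and Lin [8] proved that the consequence problem for $\mathsf{KT}$, and the problem of deciding whether $\mathsf{KT}+\gamma$ is consistent, are both EXPTIME-complete. The upper bound thus follows from Theorem 19.

For the lower bound, given $\gamma$, choose an atom $q$ occurring in neither $\gamma$ nor $\top$, and let
$$\theta=\bigl(\Diamond\top\wedge\Box(q\wedge\gamma\wedge\Diamond\top)\bigr)\to q .$$
We show that $\theta\notin\mathsf{KT}^\circ$ if and only if $\mathsf{KT}+\gamma$ is consistent.

Suppose $\mathsf{KT}+\gamma$ is consistent. Its canonical model is nonempty and reflexive, and satisfies $\gamma$ throughout. Make $q$ true everywhere in it, and call the result $W$. By Lemma 6, $W^\emptyset$ satisfies $\mathsf{KT}^\circ$ throughout. Its root refutes $\theta$.

Conversely, suppose $\theta\notin\mathsf{KT}^\circ$. By Theorem 17, $\theta$ fails at a world $x$ of a tower over the class of all Kripke models of $\mathsf{KT}$. Since $\Box q\wedge\neg q$ holds at $x$, this world is new. Its successors form a nonempty tower $W$ satisfying $\gamma\wedge\Diamond\top$ throughout.

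A nonempty tower without old worlds has a world with no successors, so $W$ has an old world. The model of $\mathsf{KT}$ containing that world satisfies $\gamma$ throughout. Hence $\mathsf{KT}+\gamma$ is consistent. ∎

Can one test whether a proposed background is closed generic? For a single axiom one can. The theory $\mathsf K+\varphi$ is closed generic exactly when $\varphi\in(\mathsf K+\varphi)^\circ$. The procedure of Theorem 19 decides this, since its queries reduce to the decidable consequence problem for $\mathsf K$. For a schema the answer changes.

**Theorem 22.** The set of formulas $\varphi$ for which $\mathsf{K4}\oplus\varphi$ is closed generic is recursively enumerable but undecidable.

*Proof.* The logic $\mathsf{K4}\oplus\varphi$ is closed generic exactly when its core contains $\varphi$. Corollary 14(1) computes a finite axiomatization of that core. This gives enumerability.

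There is a finitely axiomatizable undecidable logic $L\supseteq\mathsf{S4}$: take the least modal companion of Shehtman's undecidable superintuitionistic calculus [13] (see also [7, Chs. 9 and 16]). By Corollary 14(1), $L^\circ=\mathsf{K4}\oplus\rho$ for some formula $\rho$. Given $\alpha$, put
$$\psi_\alpha=\Box\lambda(\alpha)\vee\Box\Diamond\top,\qquad N_\alpha=\mathsf{K4}\oplus(\rho\wedge\psi_\alpha).$$
Since $\Box\Diamond\top\in L$, we have $L^\circ\subseteq N_\alpha\subseteq L$. Hence $N_\alpha$ is closed generic exactly when $\psi_\alpha\in L^\circ$.

By Corollary 12, $\Diamond\top\notin L^\circ$. So by (∗∗) and the normality of $L^\circ$, we have $\psi_\alpha\in L^\circ$ exactly when $\lambda(\alpha)\in L^\circ$. By Theorem 15, this holds exactly when $\alpha\in L$. A test for closed genericity would therefore decide $L$. ∎

## 8 Discussion

The consistency theorem of [1, §5] says that, for closed generic $H$, the least closed theory containing $H$ and $p\leftrightarrow\Box\neg p$ is consistent with $\mathbf T$. Corollary 12 shows that this family of statements has a strongest member, the one with $H=\mathsf{GL}$.

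For an adherent of a factive normal theory $L$, the relevant member is $H=L^\circ$. If factivity is added to $L^\circ$ as a truth, the Knower sentence can be accommodated. If it is added under necessitation, Theorem 15 restores all of $L$, and the paradox returns.

Our axiomatization concerns normal theories with one propositional operator. It does not classify the closed generic theories lacking $\mathbf V$ or $\mathbf K$, although Corollary 12 bounds them. Nor does it cover the quantified theories of [2, 3]. Lemma 9 relies on a formula having only finitely many subformulas, and a quantified formula has infinitely many numerical instances. We leave the description of cores in that setting open.

## Appendix A: Proofs

**Proof of Theorem 13.** Let $L=\mathsf K+A$, and let $N$ be the right side of the equation. For $\alpha\in A$, both $\alpha^+$ and $\alpha^+\vee\varphi$ belong to $L$. So $N\subseteq L^\circ$ by Theorem 10. For the converse we verify conditions (i) and (ii) of that theorem.

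First, $\alpha^+\to\Box\alpha^+\in N$ for every $\alpha\in A$. The argument is de Jongh's derivation of $\mathbf{KK}$ from Löb's axiom [5]. We have $\alpha\to(\Box\alpha^+\to\alpha^+)\in\mathsf K$, and hence $\Box\alpha\to\Box(\Box\alpha^+\to\alpha^+)\in\mathsf K$. Also $\lambda(\alpha^+)\in N$, by taking $\varphi=\alpha^+$. Thus $\Box\alpha\to\Box\alpha^+\in N$, which suffices.

Call a conjunction $\alpha_1^+\wedge\dots\wedge\alpha_k^+$, with $k\ge0$ and all $\alpha_i\in A$, a *guard* of length $k$. Every guard $\varepsilon$ satisfies $\varepsilon\to\Box\varepsilon\in N$. Consequently, the formulas $\beta$ such that $\varepsilon\to\beta\in N$ for some guard $\varepsilon$ form a normal theory. This theory includes $A$, so it includes $L$.

*Condition (i).* Given $\beta\in L$, choose a guard $\varepsilon$ with $\varepsilon\to\beta\in N$. The axioms of $N$ entail $\varepsilon\vee\kappa(\varphi)$, and hence $\beta\vee\kappa(\varphi)$.

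*Condition (ii).* Suppose $\beta\in L$ and $\Box\beta\to\beta\in N$. Choose a guard of least length $k$ that implies $\beta$ in $N$. Suppose $k\ge1$. Write the guard as $\varepsilon\wedge\alpha^+$ with $\varepsilon$ of length $k-1$, and put $\beta'=\varepsilon\to\beta$.

Since $\alpha^+\to\beta'\in N$, the formulas $\beta'$ and $\alpha^+\vee\beta'$ are equivalent in $N$. Hence $\lambda(\beta')\in N$. Moreover, in $N$ the formula $\Box\beta'\wedge\varepsilon$ implies $\Box\beta'\wedge\Box\varepsilon$, hence $\Box\beta$, hence $\beta$. So $\Box\beta'\to\beta'\in N$.

By (∗), $\beta'\in N$, contradicting the minimality of $k$. Thus $k=0$ and $\beta\in N$. ∎

**Proof of Theorem 17.** Let $N$ be the normal theory of the formulas true throughout all towers over $\mathcal C$. Since $\mathcal C$ determines $L$, we have $N\subseteq L$. By Lemma 6 and induction on towers, $L^\circ\subseteq N$.

*Claim: the towers determine $N$.* One direction is immediate. For the other, suppose that $\varphi$ holds throughout every tower throughout which the finite set $\Gamma$ holds. Members of $\mathcal C$ are towers, so $\varphi\in L+\Gamma$. Choose $n\ge1$ such that $\theta=\Box^{\le n}\Gamma\to\varphi$ belongs to $L$. Let $x$ be a world of a tower.

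*Case 1: $x$ is old.* Then $x$ satisfies $L$, and hence $\theta$.

*Case 2: $x$ is new.* The submodel generated by $x$ is a tower consisting of $x$ and its successors. If $x$ satisfies $\Box^{\le n}\Gamma$, then $\Gamma$ holds throughout this tower, so $\varphi$ holds at $x$. Again $x$ satisfies $\theta$.

Thus $\theta\in N$ and $\varphi\in N+\Gamma$, proving the claim.

It remains to show that $N$ is closed generic, since then $N=L^\circ$. Let $U\supseteq N$ be normal, let $S$ be a set of atoms, and let $\chi\in N$. Let $\Sigma$ be the set of subformulas of $\chi$, and put $\Delta=U\cap\Sigma$.

Each $\psi\in\Sigma\setminus\Delta$ lies outside $N+\Delta$. By the claim, there is a tower throughout which $\Delta$ holds and $\psi$ does not. Let $W$ be the disjoint union of these finitely many towers, so that $\mathrm{Th}(W)\cap\Sigma=\Delta$.

The root of the tower $W^S$ satisfies $\chi$. By Lemma 6, it agrees with $\mathscr M_{U,S}$ on $\Sigma$. Hence $\mathscr M_{U,S}\models\chi$. ∎

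**Proof of Theorem 19.** Let $\Sigma$ be the set of subformulas of the input formulas. For $\Delta\subseteq\Sigma$ and a set $S$ of atoms in $\Sigma$, let $v_{\Delta,S}$ be the model whose true atoms are those in $S$, and in which $\Box\psi$ is true exactly when $\psi\in\Delta$.

We claim that, for $\Gamma\subseteq\Sigma$ and $\varphi\in\Sigma$, we have $\varphi\notin L^\circ+\Gamma$ if and only if one of the following holds:

- (a) $\varphi\notin L+\Gamma$;
- (b) for some $S$ and some $\Delta$ with $\Gamma\subsetneq\Delta\subseteq\Sigma$, we have $v_{\Delta,S}\models\Gamma\cup\{\neg\varphi\}$, and $\psi\notin L^\circ+\Delta$ for every $\psi\in\Sigma\setminus\Delta$.

Clearly (a) is sufficient. Assume (b), and put $U=L^\circ+\Delta$. Then $U\cap\Sigma=\Delta$, so $\mathscr M_{U,S}$ agrees with $v_{\Delta,S}$ on $\Sigma$. It also satisfies $L^\circ$. The normal theory $\{\theta\in U:\mathscr M_{U,S}\models\theta\}$ of Lemma 4(1) therefore includes $L^\circ\cup\Gamma$ and omits $\varphi$.

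Conversely, suppose $\varphi\notin L^\circ+\Gamma$, and let $\mathcal C$ be the class of all Kripke models of $L$. By Theorem 17, some tower over $\mathcal C$ satisfies $\Gamma$ throughout and refutes $\varphi$ somewhere. Choose one with a shortest construction. It is not empty, and its last step is not a disjoint union. If it belongs to $\mathcal C$, then (a) holds.

Otherwise it is a root extension $W^{S'}$. By minimality, $\varphi$ holds throughout $W$, so it fails at the root. Put $S=S'\cap\Sigma$ and $\Delta=\mathrm{Th}(W)\cap\Sigma$. Then $v_{\Delta,S}$ agrees with the root on $\Sigma$. Also $\Gamma\subseteq\Delta$ and $\varphi\in\Delta\setminus\Gamma$. Finally, $L^\circ+\Delta\subseteq\mathrm{Th}(W)$, so (b) holds.

The claim gives a recursive procedure. The premise set grows strictly at each recursive call, so the depth is at most $|\Sigma|+1$. Each level stores polynomially many bits and makes one query of the form (a). ∎

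**Proof of Corollary 20.** For finite axiomatizability, use Corollary 14(1) in one direction and $L=L^\circ+\mathbf T$ in the other. For decidability, use Theorems 19 and 15.

Suppose $L$ has the finite model property, and let $\mathcal C$ consist of all models on its finite frames. The towers over $\mathcal C$ are finite, and changing the valuation of a tower gives another tower. By Theorem 17, their frames validate $L^\circ$ and refute all its nontheorems.

Conversely, suppose $L^\circ$ has the finite model property, and let $\alpha\notin L$. By Theorem 15, $\lambda(\alpha)$ fails at a world $x$ in a model on a finite frame for $L^\circ$. This frame is transitive, since $\mathsf{K4}\subseteq L^\circ$. The world $x$ has a successor refuting $\alpha$, and every such successor sees another. By finiteness and transitivity, some reflexive world $y$ refutes $\alpha$.

Every $\beta\in L$ holds at $y$ under every valuation. Otherwise, take a valuation refuting $\beta$ at $y$, and make an atom $q$ not occurring in $\beta$ false exactly at $y$. Then $\beta\vee q$ is false exactly at $y$. Since $y$ is reflexive, $\lambda(\beta\vee q)$ fails there. This is impossible, because $\lambda(\beta\vee q)\in L^\circ$.

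As $L$ is closed, the subframe generated by $y$ validates $L$. It is finite and refutes $\alpha$. ∎

## References

[1] S. A. Alexander and A. P. Pedersen. Strengthening consistency results in modal logic. *TARK 2023*. arXiv:2307.05053.

[2] S. A. Alexander. Fast-collapsing theories. *Studia Logica* 103 (2015), 53–73.

[3] S. A. Alexander. Self-referential theories. *Journal of Symbolic Logic* 85 (2020), 1687–1716.

[4] M. H. Löb. Solution of a problem of Leon Henkin. *Journal of Symbolic Logic* 20 (1955), 115–118.

[5] G. Boolos. *The Logic of Provability*. Cambridge University Press, 1993.

[6] A. Chagrov and M. Zakharyaschev. The undecidability of the disjunction property of propositional logics and other related problems. *Journal of Symbolic Logic* 58 (1993), 967–1002.

[7] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[8] C.-C. Chen and I-P. Lin. The complexity of propositional modal theories and the complexity of consistency of propositional modal theories. *Logical Foundations of Computer Science*, LNCS 813 (1994), 69–80.

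[9] S. Ghilardi. Best solving modal equations. *Annals of Pure and Applied Logic* 102 (2000), 183–198.

[10] E. Jeřábek. Admissible rules of modal logics. *Journal of Logic and Computation* 15 (2005), 411–431.

[11] E. Jeřábek. Rules with parameters in modal logic I. *Annals of Pure and Applied Logic* 166 (2015), 881–933. arXiv:1305.4912.

[12] R. K. Meyer. On coherence in modal logics. *Logique et Analyse* 14 (1971), 658–668.

[13] V. B. Shehtman. An undecidable superintuitionistic propositional calculus. *Soviet Mathematics Doklady* 19 (1978), 656–660.
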